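\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\fhw}{fhw}
\DeclareMathOperator{\hw}{hw}
\DeclareMathOperator{\Cyl}{Cyl}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator*{\colim}{colim}
\newcommand{\sy}[1]{\mathrm{#1}}
\newcommand{\Goal}{\mathrm{Goal}}
\newcommand{\rec}[1]{\langle #1 \rangle}
\newcommand{\size}[1]{\lVert #1 \rVert}
\newcommand{\dn}{{\downarrow}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Fractional Hypertree Width and the Cost of\\ Conjunctive Queries in Datalog with Equality}
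\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Epic partial Horn logic, the language of the Eqlog engine, extends negation-free Datalog by partial functions and derived equalities.
  We determine how efficiently its programs can decide Boolean conjunctive queries.

  Suppose that the core of a query has fractional hypertree width $w > 1$.
  Then every program for the query, evaluated in rounds on a schedule that does not depend on the data, enumerates $n^w$ rule matches on some databases of size $O(n)$.
  This exponent is attained.
  Our second result is independent of the evaluation order and treats rows as records.
  A class of queries has programs with boundedly many variables per rule, and with free models of polynomial size of bounded degree, if and only if its cores have bounded fractional hypertree width.
  We also characterize the degrees that can be achieved.

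  The lower bounds are unconditional and allow arbitrary recursion, creation and merging of elements.
  These features add real power: we give a program that runs in polynomial time on all inputs under Eqlog's evaluation order, and whose query is not definable in finite-variable counting logic.
\end{abstract}

\section{Introduction}

The engines Eqlog \citep{bid-algorithm} and egglog \citep{egglog} add two operations to Datalog.
A rule may create an element by applying a function symbol, and it may merge two elements by deriving an equation.
\citet{bid-semantics} describes such programs as theories of \emph{epic partial Horn logic (PHL)}.
He shows that their output is a free model, and that their evaluation is an instance of the small object argument.

The purpose of the two operations is to express algorithms that Datalog cannot run efficiently.
Without a bound on resources there is little left to ask, since already existential rules, and hence their Skolemizations, express every recursively enumerable query that is preserved by homomorphisms \citep{rudolph-thomazo}.
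We therefore ask what can be computed with few rule matches, or with small free models.
We answer both questions for conjunctive queries.

Consider the query whether a directed graph with $n$ edges has a closed walk of length four.
It is decided by the Datalog program
\[
  E(u, v) \land E(v, w) \implies P(u, w)
  \qquad\quad
  P(u, w) \land P(w, u) \implies \Goal,
\]
whose first premise can have on the order of $n^2$ matches.
The exponent $2$ is the \emph{fractional hypertree width} of the query \citep{grohe-marx}.
It is not the best possible for algorithms in general, because time $O(n^{3/2})$ suffices \citep{ayz}.
One might hope to approach this bound with equality, for example by merging vertices or paths that behave alike and searching the quotient.
Our first theorem shows that this fails, for this query and for all others.

We identify a query with its core $A$ and write $\fhw(A)$ for its fractional hypertree width.
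A \emph{program} is an epic PHL theory, so it has no negation, disequality or built-in order.
It receives each row of the input as a record whose fields are read by unary functions.
A \emph{schedule} prescribes, independently of the input, which sequents are applied to all of their matches in each round.
It is \emph{complete} if it ends in the free model.
Section~\ref{sec:setting} contains the full definitions.

\begin{theorem}
  \label{thm:matches}
  Let $A$ be a query with $w = \fhw(A) > 1$.
  \begin{enumerate}
    \item
      For every program that decides $A$ and every complete schedule, there are databases $B_n$ of size $O(n)$ on which a scheduled sequent has at least $n^w$ matches, at a stage where $\Goal$ has not yet been derived.
    \item
      There is a finite program that decides $A$, creates and merges no elements, and whose premises have at most $n^w$ matches at every stage on every database of size $n \geq 1$.
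  \end{enumerate}
\end{theorem}

The second theorem concerns the free model alone, so it applies to every engine that computes this model.
A program has \emph{growth $d$} if its free models on rejected databases of size $n$ have $O(n^d)$ elements.
Here we bound the number of variables in a sequent, since otherwise the query could be used as a premise and all the work would be left to the matching procedure.
Let $\hw_d(A)$ be the least $k$ such that $A$ has a tree decomposition in which every bag is a union of $k$ sets of fractional edge cover number at most $d$.

\begin{theorem}
  \label{thm:growth}
  Let $A$ be a query, let $k \geq 1$ be an integer and let $d \geq 1$ be real.
  \begin{enumerate}
    \item
      If $A$ is decided by a program of growth $d$ with at most $k$ variables per sequent, then $\hw_d(A) \leq k$.
      In particular, $\fhw(A) \leq kd$.
    \item
      If $\hw_d(A) \leq k$, then $A$ is decided by a finite program with at most $\max(3, 2k)$ variables per sequent whose free models have $O(n^d)$ elements on all databases of size $n$.
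  \end{enumerate}
\end{theorem}

Thus boundedly many variables and bounded growth suffice for a class of queries exactly if the class has bounded fractional hypertree width.
The parameter $\hw_1$ is generalized hypertree width, and every increase of $d$ admits new classes.

For Datalog, lower bounds of this kind are proved by unfolding a derivation into a tree-like database.
Both new operations obstruct that argument.
An element built by function symbols can depend on arbitrarily many input values.
Moreover, two occurrences of an element may be equal for a global reason.
For instance, the sequent $E(u, v) \implies u \equiv v$ turns connected components into elements, and a component is not attached to any particular vertex.
Nor can efficient programs be translated into Datalog, or even into much stronger fixed-point logics.

\begin{theorem}
  \label{thm:counting}
  There is a finite epic PHL theory whose evaluation in Eqlog's order takes polynomial time on all finite input structures, and for which the class of inputs that derive $\Goal$ is not definable in $C^k_{\infty\omega}$ for any $k$.
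\end{theorem}

Here $C^k_{\infty\omega}$ is infinitary logic with counting quantifiers and $k$ variables.
Every sentence of fixed-point logic with counting is equivalent to a sentence of some $C^k_{\infty\omega}$ \citep{otto}.

The closest earlier result is due to \citet{chen-schneider}.
They determine the best exponent for the intermediate relations of select-project-join-union plans.
For Boolean conjunctive queries without keys, it is the fractional hypertree width of the core.
Their plans have no recursion and neither create nor merge elements; on the other hand, they treat free variables and unary keys, which we do not.
Theorem~\ref{thm:growth} is the counterpart, for Datalog with equality, of the correspondences between bounded-variable Datalog and treewidth \citep{dkv,abd} and between cover games and generalized hypertree width \citep{chen-dalmau}.
Our upper bounds implement the algorithms of \citet{yannakakis} and \citet{grohe-marx}.

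Existential rules without equality whose Skolem chase always terminates are no stronger than Datalog \citep{marnette,kmr}.
The terminating standard chase defines polynomial-time queries outside Datalog \citep{kmr} and, with no time bound, all decidable queries that are preserved by homomorphisms \citep{bourgaux}.
Theorem~\ref{thm:counting} leaves counting logic while staying in polynomial time.

\textbf{Outline and Contributions.}
Section~\ref{sec:setting} fixes definitions.
In Section~\ref{sec:supports}, we use the functoriality of evaluation to assign to each element a \emph{support}, the set of input values that cannot be changed individually without changing the element.
Supports that are hard to cover force large models.

Section~\ref{sec:lower} contains the main construction.
An element need not be determined by its support.
We repair this by adjoining long \emph{cylinders} to an unravelling of the query.
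The query is too small to reach from one end of a cylinder to the other, so it remains false.
A quotient of the resulting free model then yields both lower bounds.

Section~\ref{sec:upper} proves the upper bounds and derives the consequences for classes of queries.
Section~\ref{sec:counting} proves Theorem~\ref{thm:counting}.

\section{Queries and Programs}
\label{sec:setting}

\subsection{Databases and Width}

\begin{definition}
  A \emph{schema} is a finite set of table names, each with a positive arity.
  A \emph{database} $B$ consists of a set $\dom B$ of \emph{values} and, for each table name $R$ of arity $r$, a set $R_B \subseteq (\dom B)^r$ of \emph{rows}.
  A \emph{morphism} of databases is a map of values that sends the rows of each table to rows of the same table.
\end{definition}

Rows of different tables count as different, and we write $u \in e$ if $u$ is an entry of the row $e$.
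Subdatabases are always induced by a set of values.
Databases may be infinite.
The size $\size{B}$ of a finite database is its total number of values and rows.

\begin{definition}
  A \emph{query} is a non-empty finite database $A$ in which every value occurs in a row and every endomorphism is an automorphism.
  Its values are called \emph{vertices}.
  It \emph{holds} in $B$ if there is a morphism $A \to B$.
\end{definition}

The condition on endomorphisms says that $A$ is a core.
Every Boolean conjunctive query is equivalent to its core \citep{chandra-merlin}.

\begin{definition}
  Let $A$ be a query and let $S \subseteq \dom A$.
  The \emph{fractional edge cover number} $\rho^*(S)$ is the least total weight $\sum_e w_e$ of non-negative weights on the rows of $A$ such that $\sum_{e \ni a} w_e \geq 1$ for all $a \in S$.

  A \emph{tree decomposition} of $A$ is a finite tree with a \emph{bag} $\chi(t) \subseteq \dom A$ at each node $t$, such that the entries of each row lie in a common bag, and the nodes whose bags contain a given vertex are connected.
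  The number $\fhw(A)$ is the minimum of $\max_t \rho^*(\chi(t))$ over all tree decompositions.
\end{definition}

By linear programming duality, $\rho^*(S)$ is the maximum of $\sum_{a \in S} y_a$ over all \emph{packings}, that is, non-negative vertex weights $y$ such that the distinct entries of each row have total weight at most $1$.
For $d \geq 1$ we have $\fhw(A) \leq d \cdot \hw_d(A)$, and $\hw_d(A) = 1$ if and only if $\fhw(A) \leq d$.
A set has $\rho^*(S) \leq 1$ exactly if it lies within one row, so $\hw_1$ is generalized hypertree width.

We use the following form of Shearer's lemma \citep{grohe-marx,agm}.

\begin{proposition}
  \label{prop:shearer}
  Let $L$ be a finite set of functions on a finite set $S$.
  Let $E_1, \dots, E_m \subseteq S$ have weights $w_i \geq 0$ with $\sum_{i : a \in E_i} w_i \geq 1$ for all $a \in S$.
  If the members of $L$ have at most $n \geq 1$ distinct restrictions to each $E_i$, then $|L| \leq n^{w_1 + \dots + w_m}$.
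  \qed
\end{proposition}

\subsection{Programs and Evaluation}

We use the terminology of \citet[Section~4]{bid-semantics}.
An \emph{algebraic structure} is a many-sorted structure with predicates and partial functions.
Its \emph{relations} are the predicates and the graphs of the functions, and morphisms preserve relations.
A \emph{formula} is a finite conjunction of atoms $p(s_1, \dots, s_m)$, $s \equiv s'$ and $s\dn$ over terms.
A \emph{match} of a formula is an assignment to its variables under which all of its terms are defined and all of its atoms are true.
A sequent $\mathcal{F} \implies \mathcal{G}$ is \emph{epic} if $\mathcal{G}$ has no variables beyond those of $\mathcal{F}$.
Such a sequent is satisfied if every match of $\mathcal{F}$ is a match of $\mathcal{G}$.
Hence an induced substructure of a model of epic sequents is again a model, provided that it is closed under the partial functions.

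\begin{definition}
  The \emph{record signature} of a schema has a sort $D$ and, for each table name $R$ of arity $r$, a sort $R$ with function symbols $\pi_1, \dots, \pi_r : R \to D$.
  A \emph{program} is a set $T$ of epic sequents over a signature that contains the record signature and a nullary predicate $\Goal$.

  For a database $B$, the algebraic structure $\rec{B}$ has carriers $\dom B$ and $R_B$, with the projections as $\pi_i$, and is otherwise empty.
  We write $F(B)$ for the free model of $T$ over $\rec{B}$.
  The program \emph{accepts} $B$ if $\Goal$ holds in $F(B)$ and \emph{rejects} $B$ otherwise.
  It \emph{decides} a query $A$ if it accepts exactly those finite databases in which $A$ holds.
  It has \emph{growth $d$} if, for some constant $C$, the model $F(B)$ has at most $C \size{B}^d$ elements whenever $B$ is finite, non-empty and rejected.
\end{definition}

A program may be infinite, and so may its signature.
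Records allow a sequent with few variables to read rows of large arity.
The usual presentation of a table by a predicate $p_R$ is recovered, with one match per row, by $y\dn \implies p_R(\pi_1(y), \dots, \pi_r(y))$.

Let $T' \subseteq T$ and let $X$ be an algebraic structure.
Consider the morphisms of algebraic structures $X \to Y$ that send every match of a premise in $T'$ to a match of the corresponding conclusion.
There is an initial such morphism $X \to T'(X)$.
It is one step of the small object argument, namely a pushout of classifying morphisms with one summand for each match.

\begin{definition}
  A \emph{schedule} is a family $(T_\alpha)_{\alpha < \lambda}$ of subsets of $T$, where $\lambda$ is an ordinal.
  Its \emph{stages} $F_\alpha(B)$, for $\alpha \leq \lambda$, are given by $F_0(B) = \rec{B}$, by $F_{\alpha + 1}(B) = T_\alpha(F_\alpha(B))$, and by colimits at limit ordinals.
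  The schedule is \emph{complete} if $F_\lambda(B)$ is the free model for all $B$.
\end{definition}

Naive evaluation is the complete schedule with $\lambda = \omega$ and $T_\alpha = T$.
\emph{Eqlog's order} alternates between closing under the sequents that cannot create elements and one round of the other sequents \citep[Section~2.3]{bid-algorithm}.
It is a complete schedule of length $\omega^2$.
Semi-naive evaluation skips only images of earlier matches, so it too is subject to Theorem~\ref{thm:matches}.

\begin{proposition}
  \label{prop:stages}
  Each $F_\alpha$, and in particular $F$, is a functor with a natural map $\eta : \rec{B} \to F_\alpha(B)$.
  \begin{enumerate}
    \item
      A morphism from $F_\alpha(B)$ to an algebraic structure is determined by its composite with $\eta$.
    \item
      $F_\alpha(B)$ is the directed colimit of the $F_\alpha(P)$ for finite subdatabases $P \subseteq B$.
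  \end{enumerate}
\end{proposition}
\begin{proof}
  Functoriality and the first claim follow by induction from the universal properties.
  Directed colimits of algebraic structures are computed on carriers and relations.
  As formulas are finite, every match in such a colimit $\colim X_i$ comes from some $X_i$.
  Thus $T'(\colim X_i)$ and $\colim T'(X_i)$ have the same universal property.
  The second claim is clear for $F_0$, and it follows by induction because colimits commute with each other.
\end{proof}

Concretely, every element of $F_\alpha(B)$, every tuple of a relation and every equality between elements is already present over some finite subdatabase.

\section{Supports}
\label{sec:supports}

In this section, $\Phi$ is one of the functors $F_\alpha$.
We measure the dependence of an element of $\Phi(B)$ on the input without looking at its derivation.
The name \emph{support} comes from the analogous notion for permutations, used for example by \citet{bgs-cpt}.
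The blow-ups below are the extremal databases of \citet{agm}.

\begin{definition}
  Let $N = (N_u)_{u \in \dom B}$ be a family of non-empty sets.
  A \emph{labelling} is an element $g \in \prod_u N_u$, and we put $\hat g(u) = (u, g(u))$.
  The \emph{blow-up} $B[N]$ has the values $(u, i)$ with $i \in N_u$, and the rows $\hat g(e)$ for all labellings $g$ and all rows $e$ of $B$.
\end{definition}

Each $\hat g : B \to B[N]$ is a morphism, and so is the projection $B[N] \to B$.
Hence $\Goal$ holds in $\Phi(B)$ if and only if it holds in $\Phi(B[N])$.
Let $B^u$ be the blow-up with $N_u = \{0, 1\}$ and $N_v = \{0\}$ for $v \neq u$.
Its two labellings give morphisms $\iota_0, \iota_1 : B \to B^u$.

\begin{definition}
  The \emph{support} of $x \in \Phi(B)$ is
  \[
    \supp x = \{ u \in \dom B \mid \Phi(\iota_0)(x) \neq \Phi(\iota_1)(x) \text{ in } \Phi(B^u) \}.
  \]
  The support of a tuple, or of a match, is the union of the supports of its components.
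\end{definition}

For an automorphism $\gamma$ of $B$, we abbreviate $\Phi(\gamma)(x)$ to $\gamma x$.

\begin{proposition}
  \label{prop:supports}
  Supports have the following properties.
  \begin{enumerate}
    \item
      \label{itm:one-step}
      If $u \notin \supp x$ and $f, g : B \to B'$ agree outside $u$, then $\Phi(f)(x) = \Phi(g)(x)$.
    \item
      \label{itm:operations}
      If $f$ is a function symbol and $f(\bar x)$ is defined, then $\supp f(\bar x) \subseteq \supp \bar x$.
      For a value $u$ we have $\supp \eta(u) \subseteq \{u\}$, and for a row $e$ the set $\supp \eta(e)$ consists of entries of $e$.
      For an automorphism $\gamma$ we have $\supp \gamma x = \gamma(\supp x)$.
    \item
      \label{itm:finite}
      Let $\bar x$ be a match of a formula in $\Phi(B)$.
      For all sufficiently large finite $P \subseteq B$, it is the image of a match in $\Phi(P)$ with the same support.
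      In particular, supports are finite.
  \end{enumerate}
\end{proposition}
\begin{proof}
  \ref{itm:one-step}.
  There is a morphism $c : B^u \to B'$ with $c \iota_0 = f$ and $c \iota_1 = g$.

  \ref{itm:operations}.
  Morphisms that agree on $\bar x$ agree on $f(\bar x)$.
  The other claims follow from naturality of $\eta$ and functoriality.

  \ref{itm:finite}.
  By Proposition~\ref{prop:stages}, $\bar x$ comes from a match in $\Phi(P_0)$ with $P_0$ finite.
  Let $\bar x^P$ be the image of this match in $\Phi(P)$, for $P_0 \subseteq P \subseteq B$.
  If $u \notin \dom P_0$, then $\iota_0$ and $\iota_1$ agree on $P_0$, so $u \notin \supp \bar x^P$.
  Now let $u \in \dom P_0$.
  The database $B^u$ is the directed union of the finite $P^u$.
  If the two images of $\bar x$ differ in $\Phi(B^u)$, then those of $\bar x^P$ differ in every $\Phi(P^u)$.
  If they agree, then those of $\bar x^P$ agree for all sufficiently large finite $P$.
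  There are only finitely many such $u$.
\end{proof}

\begin{proposition}
  \label{prop:counting}
  Let $A$ be a query, and let $q : B \to A$ be a morphism that is injective on the set of entries of each row.
  Let $\bar x$ be a match of a formula $\mathcal{F}$ in $\Phi(B)$, and put $w = \rho^*(q(\supp \bar x))$.
  Then every sufficiently large finite $P \subseteq B$ has blow-ups $P_n$ of size $O(n)$ such that $\mathcal{F}$ has at least $n^w$ matches in $\Phi(P_n)$.
\end{proposition}
\begin{proof}
  Lift $\bar x$ to a match $\bar x'$ in $\Phi(P)$ with the same support.
  Choose a packing $y$ that gives weight $w$ to $q(\supp \bar x)$.
  Let $P_n = P[N]$ with $|N_u| = \lceil n^{y_{q(u)}} \rceil$.
  Each value of $P$ has at most $n$ copies.
  By the assumption on $q$, each row of arity $r$ has at most $2^r n$ copies.
  Thus $\size{P_n} = O(n)$.

  Every labelling $g$ gives a match $\Phi(\hat g)(\bar x')$.
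  Suppose that $g(u) \neq g'(u)$ for some $u \in \supp \bar x'$.
  Let $c : P_n \to P^u$ send $(u, g'(u))$ to $(u, 1)$ and every other value $(v, i)$ to $(v, 0)$.
  This is a morphism, because its composite with any labelling is $\iota_0$ or $\iota_1$.
  As $c \hat g = \iota_0$ and $c \hat g' = \iota_1$, the matches given by $g$ and $g'$ differ.
  So there are at least $\prod_{u \in \supp \bar x'} |N_u| \geq n^w$ matches.
\end{proof}

Two morphisms that agree on $\supp x$ may still disagree on $x$.
For example, a connected component with more than one vertex has empty support, but its two images in $B \amalg B$ are different.
The morphisms do agree on $x$ if one can be deformed into the other one value at a time.

\begin{definition}
  Let $P$ be a finite database, let $S \subseteq \dom P$ and let $\ell \geq 2$.
  Put $N_u = \{0\}$ for $u \in S$ and $N_u = \{0, \dots, \ell\}$ otherwise.
  A labelling $g$ is \emph{tight} if $|g(u) - g(v)| \leq 1$ for all $u, v \notin S$.
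  The \emph{cylinder} $\Cyl_\ell(P, S)$ has the values of $P[N]$, and the rows $\hat g(e)$ for tight $g$ only.
  Its \emph{ends} $j_0, j_\ell : P \to \Cyl_\ell(P, S)$ are given by the labellings that are constantly $0$ and constantly $\ell$ outside $S$.
\end{definition}

\begin{proposition}
  \label{prop:cylinder}
  If $x \in \Phi(P)$ and $\supp x \subseteq S$, then $\Phi(j_0)(x) = \Phi(j_\ell)(x)$.
\end{proposition}
\begin{proof}
  Raise the labels outside $S$ from $0$ to $1$ one at a time, then from $1$ to $2$, and so on.
  All intermediate labellings are tight, and Proposition~\ref{prop:supports}(\ref{itm:one-step}) applies to each step.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Fix a query $A$ and a program $T$ that decides it.
Fix also a family $\W$ of subsets of $\dom A$ with the following properties:
\begin{itemize}
  \item
    $\W$ is closed under subsets and contains the set of entries of each row.
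  \item
    $A$ has no tree decomposition with all bags in $\W$.
\end{itemize}
Let $\tilde A$ be the blow-up of $A$ with $N_a = \mathbb{N}$ for all $a$.
The group $H = \prod_{a} \mathrm{Sym}(\mathbb{N})$ acts on $\tilde A$ by permuting labels.
We call a subset of $\dom \tilde A$ \emph{small} if it is finite and its projection to $A$ is in $\W$.

We shall construct a structure $M$ over $\rec{\tilde A}$ in which $\Goal$ is false, although all sequents hold on all matches of small support.

\subsection{The Unravelling}

We begin with a symmetric version of the tree-like databases used in Datalog lower bounds.
Let $G$ be the graph whose nodes are the small sets, with an edge for each strict inclusion.
It is connected through $\emptyset$.
Let $\tau : \mathcal{T} \to G$ be its universal covering tree.
For a node $t$ of $\mathcal{T}$ and $S \subsetneq \tau(t)$, let $t|S$ be the unique neighbour of $t$ over $S$.
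Put $t|\tau(t) = t$.

Let $\Delta$ be the group of automorphisms $\delta$ of $\mathcal{T}$ such that $\tau \delta = h_\delta \tau$ for some $h_\delta \in H$.
The element $h_\delta$ is unique because singletons are small.
By the lifting property of universal covers, $\delta \mapsto h_\delta$ is surjective, and its kernel $\Gamma$ is transitive on each fibre of $\tau$.

\begin{definition}
  The values of the \emph{unravelling} $U$ are the pairs $(v, K)$, where $v \in \dom \tilde A$ and $K$ is a connected component of $\{ t \in \mathcal{T} \mid v \in \tau(t) \}$.
  For $v \in \tau(t)$, we write $v_t$ for the value $(v, K)$ with $t \in K$.
  The rows of $U$ are the tuples $e_t = ((v_1)_t, \dots, (v_r)_t)$, where $e = (v_1, \dots, v_r)$ is a row of $\tilde A$ with entries in $\tau(t)$.
  We put $\beta(t) = \{ v_t \mid v \in \tau(t) \}$.
\end{definition}

The projection $p : U \to \tilde A$ is a morphism.
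It maps $\beta(t)$ bijectively to $\tau(t)$, and $\beta(t|S) = \{ v_t \mid v \in S \}$.
The group $\Delta$ acts on $U$ by $\delta(v_t) = (h_\delta v)_{\delta t}$, and $p \delta = h_\delta p$.
We write $q$ for the composite of $p$ with the projection $\tilde A \to A$.

\begin{proposition}
  \label{prop:unravelling}
  $A$ does not hold in $U$.
\end{proposition}
\begin{proof}
  Let $f : A \to U$ be a morphism.
  Then $qf$ is an automorphism, so we may assume that $qf$ is the identity.
  Put $\chi(t) = \{ a \mid f(a) \in \beta(t) \}$.
  This set lies in the projection of $\tau(t)$, so it is in $\W$.
  If $f(a) = (v, K)$, then the nodes $t$ with $a \in \chi(t)$ form the connected set $K$.
  Every row of $A$ is mapped to some $e_t$, so its entries lie in $\chi(t)$.
  A finite subtree that contains one such $t$ for each row is thus a tree decomposition with bags in $\W$, contrary to our assumption.
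\end{proof}

\subsection{Adjoining Cylinders}

Let $\ell = |\dom A| + 2$.
In the manner of the small object argument, we construct a chain $U = Q_0 \subseteq Q_1 \subseteq \cdots$ and extend $p$ and the action of $\Delta$ along it.

Given $Q_n$, consider all triples $\kappa = (P, S, \gamma)$ where $P \subseteq Q_n$ is a finite subdatabase, $S \subseteq \dom P$, and $\gamma \in \Gamma$ fixes $S$ pointwise.
For each of them, adjoin new values $(\kappa, u, i)$ for $u \in \dom P \setminus S$ and $0 < i < \ell$.
We call $i$ the \emph{level} of such a value.
Define a map $c_\kappa$ on $\Cyl_\ell(P, S)$ by
\[
  c_\kappa(u, 0) = u,
  \qquad
  c_\kappa(u, i) = (\kappa, u, i) \quad (0 < i < \ell),
  \qquad
  c_\kappa(u, \ell) = \gamma u,
\]
and adjoin the images of all rows of the cylinder.
The result is $Q_{n + 1}$.
Thus $c_\kappa j_0$ is the inclusion of $P$, and $c_\kappa j_\ell$ is the restriction of $\gamma$ to $P$.
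By tightness, an adjoined row without new values is of the form $e$ or $\gamma e$ for a row $e$ of $P$.
So $Q_n$ is an induced subdatabase of $Q_{n + 1}$.

Put $p(\kappa, u, i) = p(u)$.
This defines a morphism because $p \gamma = p$ for $\gamma \in \Gamma$.
For $\delta \in \Delta$, put
\[
  \delta \kappa = (\delta P, \delta S, \delta \gamma \delta^{-1}),
  \qquad
  \delta(\kappa, u, i) = (\delta \kappa, \delta u, i).
\]
The triple $\delta \kappa$ is admissible since $\Gamma$ is normal in $\Delta$.
We have $\delta c_\kappa(u, i) = c_{\delta \kappa}(\delta u, i)$ for all $i$, so $\Delta$ acts by automorphisms, and still $p \delta = h_\delta p$.

Let $Q = \bigcup_n Q_n$.
By induction, the composite $q : Q \to \tilde A \to A$ is injective on the set of entries of each row.

\begin{proposition}
  \label{prop:Q}
  The database $Q$ has the following properties.
  \begin{enumerate}
    \item
      \label{itm:rejected}
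      $A$ does not hold in $Q$, and $\Goal$ is false in $F(Q)$.
    \item
      \label{itm:determined}
      If $x \in F(Q)$ and $\gamma \in \Gamma$ fixes $\supp x$ pointwise, then $\gamma x = x$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  \ref{itm:rejected}.
  By Proposition~\ref{prop:unravelling}, for the first claim it suffices to turn a morphism $f : A \to Q_{n + 1}$ into a morphism $A \to Q_n$.
  There are $|\dom A| + 1$ levels, so the image of $f$ misses the new values of some level $i_0$.
  On the other values of $Q_{n + 1}$, let $r$ be the identity on $Q_n$, and for $\kappa = (P, S, \gamma)$ let
  \[
    r(\kappa, u, i) = u \quad (i < i_0),
    \qquad
    r(\kappa, u, i) = \gamma u \quad (i > i_0).
  \]
  Consider a row $c_\kappa(\hat g(e))$ that misses level $i_0$.
  As $g$ is tight, the labels of the entries of $e$ outside $S$ are all below $i_0$ or all above $i_0$.
  Since $\gamma$ fixes $S$, the map $r$ sends this row to $e$ or to $\gamma e$.
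  Hence $rf$ is a morphism $A \to Q_n$.

  It follows that $T$ rejects all finite subdatabases of $Q$.
  By Proposition~\ref{prop:stages}, $\Goal$ is false in $F(Q)$.

  \ref{itm:determined}.
  Choose a finite $P \subseteq Q$ and a preimage $x' \in F(P)$ of $x$ with the same support.
  Then $P \subseteq Q_n$ for some $n$, and a cylinder was adjoined for $\kappa = (P, \supp x, \gamma)$.
  Proposition~\ref{prop:cylinder} gives $x = F(c_\kappa j_0)(x') = F(c_\kappa j_\ell)(x') = \gamma x$.
\end{proof}

\subsection{The Orbit Structure}

For $t \in \mathcal{T}$, let $M_t$ be the substructure of $F(Q)$ induced by the elements $x$ with $\supp x \subseteq \beta(t)$.
It is closed under the partial functions by Proposition~\ref{prop:supports}(\ref{itm:operations}), so it is a model of $T$.
Moreover, $\delta M_t = M_{\delta t}$ for $\delta \in \Delta$.

\begin{definition}
  The elements of the \emph{orbit structure} $M$ are the $\Gamma$-orbits $[x]$ of the elements $x \in \bigcup_t M_t$.
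  A relation of $M$ consists of the tuples $([x_1], \dots, [x_m])$ such that $(x_1, \dots, x_m)$ is in the corresponding relation of some $M_t$.
  We put $\sigma([x]) = p(\supp x)$ and extend $\sigma$ to tuples by unions.
\end{definition}

The set $\sigma([x])$ is well-defined and small.
The group $H \cong \Delta / \Gamma$ acts on $M$ by $h_\delta [x] = [\delta x]$, and $\sigma(h o) = h \sigma(o)$ for $h \in H$ and $o \in M$.

\begin{proposition}
  \label{prop:orbits}
  $M$ is an algebraic structure in which $\Goal$ is false.
  Furthermore:
  \begin{enumerate}
    \item
      \label{itm:local-model}
      If $\bar o$ is a match in $M$ of the premise of a sequent of $T$, and $\sigma(\bar o)$ is small, then $\bar o$ is a match of the conclusion.
    \item
      \label{itm:unit}
      There is an $H$-equivariant morphism $\varepsilon : \rec{\tilde A} \to M$.
  \end{enumerate}
\end{proposition}
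\begin{proof}
  For a small set $S$, let $M|S$ be the substructure induced by the elements $o$ with $\sigma(o) \subseteq S$.
  We claim that $x \mapsto [x]$ is an isomorphism $M_t \to M|\tau(t)$ for every $t$.

  Suppose that $x$ and $\gamma x$ both lie in $M_t$, where $\gamma \in \Gamma$.
  For $u \in \supp x$, the values $u$ and $\gamma u$ lie in $\beta(t)$ and have the same image under $p$.
  So $\gamma u = u$, and Proposition~\ref{prop:Q}(\ref{itm:determined}) gives $\gamma x = x$.
  Thus the map is injective.

  Next let $\bar x$ be a tuple in some $M_{t'}$ such that $S = p(\supp \bar x)$ is contained in $\tau(t)$.
  Then $\bar x$ lies in $M_{t'|S}$.
  Choose $\gamma \in \Gamma$ with $\gamma(t'|S) = t|S$.
  The tuple $\gamma \bar x$ lies in $M_{t|S} \subseteq M_t$, represents the same orbits as $\bar x$, and belongs to the same relations.
  Thus the map is surjective and reflects relations, which proves the claim.

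  If $(\bar o, o)$ is in the graph of a function symbol in $M$, then $\sigma(\bar o)$ is small, and $\sigma(o) \subseteq \sigma(\bar o)$ by Proposition~\ref{prop:supports}(\ref{itm:operations}).
  Two such tuples with the same arguments therefore lie in $M|\sigma(\bar o)$, and they are equal by the claim.
  So $M$ is algebraic, and each $M|S$ is closed under the partial functions of $M$.
  The predicate $\Goal$ is false in $M$ by Proposition~\ref{prop:Q}(\ref{itm:rejected}).

  \ref{itm:local-model}.
  By closure under the partial functions, $\bar o$ is a match in $M|\sigma(\bar o)$.
  This structure is isomorphic to some $M_t$, so it is a model.

  \ref{itm:unit}.
  For a value $v$, put $\varepsilon(v) = [\eta(v_t)]$ for any $t$ with $v \in \tau(t)$.
  This is independent of $t$, since $v_t = v_{t|\{v\}}$ and $\Gamma$ is transitive on the fibre over $\{v\}$.
  Likewise put $\varepsilon(e) = [\eta(e_t)]$ for a row $e$, whose set of entries is small.
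  The element $\eta(e_t)$ and its projections lie in $M_t$, so $\varepsilon$ is a morphism.
  Equivariance follows from naturality of $\eta$.
\end{proof}

\subsection{Free Models and Matches}

\begin{proof}[Proof of Theorem~\ref{thm:growth}(1)]
  Suppose that $\hw_d(A) > k$.
  Then the construction above applies to the family $\W$ of unions of at most $k$ sets $S$ with $\rho^*(S) \leq d$.

  Let $x \in F(Q)$ and $w = \rho^*(q(\supp x))$.
  Apply Proposition~\ref{prop:counting} to $x$, viewed as a match of the formula $z\dn$ for a variable $z$.
  We obtain non-empty databases $P_n$ of size $O(n)$ such that $F(P_n)$ has at least $n^w$ elements.
  They map to $Q$, so they are rejected.
  As $T$ has growth $d$, it follows that $w \leq d$.

  Hence $\sigma(\bar o)$ is small for every tuple $\bar o$ of at most $k$ elements of $M$.
  By Proposition~\ref{prop:orbits}(\ref{itm:local-model}), $M$ is a model of $T$.
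  Any labelling gives a morphism $\rec{A} \to \rec{\tilde A} \to M$, which extends to $F(A)$.
  But $\Goal$ is true in $F(A)$ and false in $M$, a contradiction.
\end{proof}

For Theorem~\ref{thm:matches} there is no bound on free models.
Instead we control $\sigma$ through the symmetry of $\tilde A$.

\begin{proposition}
  \label{prop:dominated}
  Let $\varphi : F_\alpha(\tilde A) \to M$ be a morphism with $\varphi \eta = \varepsilon$.
  Then $\sigma(\varphi(x)) \subseteq \supp x$ for all $x$.
\end{proposition}
\begin{proof}
  We first show that $hx = x$ if $h \in H$ fixes $\supp x$ pointwise.
  Lift $x$ to an element of $F_\alpha(P)$ with the same support, where $P \subseteq \tilde A$ is finite.
  Every map $P \to \tilde A$ that changes only labels is a morphism.
  We can thus pass from the inclusion of $P$ to the restriction of $h$ by changing one value outside $\supp x$ at a time.
  Proposition~\ref{prop:supports}(\ref{itm:one-step}) gives $hx = x$.

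  The morphism $\varphi$ is $H$-equivariant, by Proposition~\ref{prop:stages}(1) and equivariance of $\varepsilon$.
  Suppose that $v \in \sigma(\varphi(x)) \setminus \supp x$.
  Both sets are finite, so there is a value $v'$ over the same vertex of $A$ that lies in neither.
  The transposition of $v$ and $v'$ fixes $x$ but moves $\sigma(\varphi(x))$, which contradicts equivariance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matches}(1)]
  As $w > 1$, the construction applies to $\W = \{ S \mid \rho^*(S) < w \}$.
  Let $\alpha_0$ be the least ordinal such that $\Goal$ holds in $F_{\alpha_0}(A)$.
  Then $\Goal$ also holds in $F_{\alpha_0}(\tilde A)$.

  Suppose that, for every $\alpha < \alpha_0$, all matches in $F_\alpha(\tilde A)$ of the premises in $T_\alpha$ have small support.
  We show by induction that $\varepsilon$ extends to $\varphi_\alpha : F_\alpha(\tilde A) \to M$ for all $\alpha \leq \alpha_0$.
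  Extensions are unique, hence compatible, which handles limit ordinals.
  At a successor step, let $\bar x$ be a match of a premise in $T_\alpha$.
  The set $\sigma(\varphi_\alpha(\bar x))$ is small by Proposition~\ref{prop:dominated}.
  So $\varphi_\alpha(\bar x)$ is a match of the conclusion by Proposition~\ref{prop:orbits}(\ref{itm:local-model}), and the universal property of $F_{\alpha + 1}(\tilde A)$ yields $\varphi_{\alpha + 1}$.
  Now $\varphi_{\alpha_0}$ shows that $\Goal$ holds in $M$, a contradiction.

  Thus for some $\alpha < \alpha_0$, a premise in $T_\alpha$ has a match in $F_\alpha(\tilde A)$ whose support projects to a set $S$ with $\rho^*(S) \geq w$.
  Proposition~\ref{prop:counting} gives databases $B_n$ of size $O(n)$ with at least $n^w$ matches of this premise in $F_\alpha(B_n)$.
  They map to $A$, so $\Goal$ is false in $F_\alpha(B_n)$.
\end{proof}

\begin{remark}
  Suppose that $T$ decides the disjunction of queries $A_1, \dots, A_m$, none of which maps to another.
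  Then both lower bounds hold with $A = A_j$ for each $j$.
  Indeed, take $\ell = \max_i |\dom A_i| + 2$.
  A morphism $A_i \to Q$ yields morphisms $A_i \to U \to A_j$, so $i = j$, and the proofs continue unchanged.
\end{remark}

\begin{remark}
  \label{rem:limits}
  The proofs need evaluation to be a functor on all morphisms of databases.
  They do not cover negation or disequality tests, and Theorem~\ref{thm:matches} does not cover schedulers that inspect the data or abandon a round.
  For Horn theories that are not strong in the sense of \citet{bid-semantics}, the smallest weakly free models need not form a functor.
  We leave open whether Theorem~\ref{thm:growth} extends to them.
\end{remark}

\section{Upper Bounds}
\label{sec:upper}

We now construct programs that meet the lower bounds, and then apply both directions to classes of queries.

\subsection{Programs from Decompositions}

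\begin{proof}[Proof of Theorem~\ref{thm:matches}(2)]
  Take a rooted tree decomposition with $\rho^*(\chi(t)) \leq w$ for all $t$.
  For each node $t$ and each row $e = (a_1, \dots, a_r)$ of $A$, introduce a predicate $p_{t, e}$ with one argument for each vertex of $e$ in $\chi(t)$.
  Choose for each $a \in e$ a position $i(a)$ at which it occurs, and add
  \[
    y\dn \land \bigwedge_{a_i = a_j} \pi_i(y) \equiv \pi_j(y) \implies p_{t, e}\big((\pi_{i(a)}(y))_{a}\big),
  \]
  where $y$ ranges over the table of $e$.
  Introduce also a predicate $s_t$ with one argument for each vertex that $\chi(t)$ shares with the bag of the parent, where $s_t = \Goal$ at the root.
  Using one variable for each vertex of $\chi(t)$ as the corresponding argument, add
  \[
    \bigwedge_{e} p_{t, e} \land \bigwedge_{t' \text{ child of } t} s_{t'} \implies s_t.
  \]
  A morphism $A \to B$ provides matches of these sequents from the leaves to the root.
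  Conversely, the matches in a derivation of $\Goal$ glue to a map $\dom A \to \dom B$.
  This map is a morphism because every row lies in a bag.

  No element is created or merged.
  The first kind of sequent has at most $n = \size{B}$ matches, so each $p_{t, e}$ has at most $n$ tuples.
  The second kind then has at most $n^w$ matches by Proposition~\ref{prop:shearer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}(2)]
  Take a rooted tree decomposition in which $\chi(t) = S_{t, 1} \cup \dots \cup S_{t, k}$ and $\rho^*(S_{t, i}) \leq d$.
  Order the vertices, and let $\mathcal{S}$ be the family of initial segments of the sets $S_{t, i}$.
  For $S \in \mathcal{S}$, introduce a sort $X_S$ with a function symbol $X_S \to D$ for each $a \in S$, written $x.a$.
  For a row $e = (a_1, \dots, a_r)$ of $A$ and a family of terms $(s_a)_{a \in S}$, abbreviate
  \[
    \sy{fit}_e(y; (s_a)_{a \in S}) \;=\; y\dn \land \bigwedge_{i : a_i \in S} \pi_i(y) \equiv s_{a_i}.
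  \]

  We fill these sorts one vertex at a time.
  Add a constant $\sy{nil}$ of sort $X_\emptyset$ and the sequent $\top \implies \sy{nil}\dn$.
  Let $S \in \mathcal{S}$ have largest vertex $b$, and put $S^- = S \setminus \{b\}$.
  Introduce $c_S : X_{S^-} \times D \to X_S$.
  With $s_b = v$ and $s_a = x.a$ for $a \in S^-$, add
  \begin{gather*}
    x\dn \land v\dn \land \sy{fit}_e(y; (s_a)_{a \in S}) \implies \sy{ok}_{S, e}(x, v) \qquad \text{for each row } e, \\
    \bigwedge_e \sy{ok}_{S, e}(x, v) \implies \bigwedge_{a \in S} c_S(x, v).a \equiv s_a.
  \end{gather*}

  Given $B$, let $\Sol(S)$ be the set of maps $S \to \dom B$ that fit some row of $B$ for every $e$, except that $\Sol(\emptyset)$ is always a singleton.
  Interpret $X_S$ by $\Sol(S)$, the terms $x.a$ by evaluation, and each $\sy{ok}_{S, e}$ by the least relation that satisfies its sequent.
  Let $c_S(x, v)$ be the extension of $x$ by $b \mapsto v$ whenever this lies in $\Sol(S)$.
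  This is a model of the sequents so far.
  It is free: every element of $\Sol(S)$ is $c_S(x, v)$ for exactly one pair $(x, v)$, so a morphism from $\rec{B}$ to a model extends uniquely, by induction on $|S|$.
  Proposition~\ref{prop:shearer} gives $|\Sol(S)| \leq \size{B}^d$ for non-empty $B$.

  For a node $t$, let $\bar x = (x_1, \dots, x_k)$ be variables of the sorts $X_{S_{t, i}}$.
  For $a \in \chi(t)$, let $\bar x.a$ be $x_i.a$ for the least $i$ with $a \in S_{t, i}$.
  With $e$ ranging over the rows inside $\chi(t)$ and $t'$ over the children of $t$, add
  \begin{gather*}
    \bar x\dn \land \sy{fit}_e(y; (\bar x.a)_{a \in \chi(t)}) \implies \sy{has}_{t, e}(\bar x), \\
    \bar x\dn \land \sy{sat}_{t'}(\bar x') \land \bigwedge_{a \in \chi(t) \cap \chi(t')} \bar x.a \equiv \bar x'.a \implies \sy{up}_{t'}(\bar x), \\
    \bar x\dn \land \bigwedge_e \sy{has}_{t, e}(\bar x) \land \bigwedge_{t'} \sy{up}_{t'}(\bar x) \implies \sy{sat}_t(\bar x),
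  \end{gather*}
  and add $\sy{sat}_t(\bar x) \implies \Goal$ for the root.
  These sequents only add tuples to new predicates, so the number of elements is unchanged.
  The restriction of a morphism $A \to B$ to $S$ lies in $\Sol(S)$, so correctness follows as in the previous proof.
  No sequent has more than $\max(3, 2k)$ variables.
\end{proof}

\subsection{Classes of Queries}

Let $\mathcal{Q}$ be a class of queries, possibly over different schemas.
We say that $\mathcal{Q}$ is \emph{$d$-feasible} if there is a $k$ such that every query in $\mathcal{Q}$ is decided by a program of growth $d$ with at most $k$ variables per sequent.
The program, and the constant in its growth bound, may depend arbitrarily on the query.
Theorem~\ref{thm:growth} gives the following.

\begin{corollary}
  \label{cor:classes}
  For $d \geq 1$, a class is $d$-feasible if and only if $\hw_d$ is bounded on it.
  It is $d$-feasible for some $d$ if and only if it has bounded fractional hypertree width, and then three variables suffice for a suitable $d$.
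  \qed
\end{corollary}

\begin{remark}
  There is a class of queries, without repeated table names, that has bounded submodular width and unbounded fractional hypertree width.
  Like every class of bounded submodular width, it can be evaluated in time $f(A) \cdot \size{B}^{O(1)}$ for some function $f$ \citep{marx-tables,marx-jacm}.
  By Corollary~\ref{cor:classes}, this fixed-parameter tractable class is not $d$-feasible for any $d$.
\end{remark}

\begin{proposition}
  For all reals $1 \leq d < d'$, some class is $d'$-feasible but not $d$-feasible.
\end{proposition}
\begin{proof}
  We adapt an example of \citet{grohe-marx}.
  The vertices of $A_m$ are the sets $X \subseteq \{1, \dots, m\}$ with $|X| \geq m / d'$.
  For each $i$, a row $e_i$ lists the vertices that contain $i$.
  There is also a binary row for each pair of vertices.
  Each row has its own table, so $A_m$ is a core.
  Weight $d' / m$ on each $e_i$ covers all vertices, so $\hw_{d'}(A_m) = 1$.

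  Suppose that $\hw_d(A_m) \leq k$ for all $m$.
  Any two vertices share a row, so by the Helly property of subtrees some bag contains all vertices.
  Hence there are weightings $w^1, \dots, w^k$ of the rows, each of total weight at most $d$, such that every vertex receives weight at least $1$ from one of them.

  Fix $1 / d' < \theta < 1 / d$, and put $\epsilon = (1 - \theta d) / 2$ and $\xi = \epsilon^2 / (2kd)$.
  Call $i$ \emph{light} if $w^j(e_i) \leq \xi$ for all $j$.
  All but at most $kd / \xi$ indices are light.
  Let $X$ contain each light index independently with probability $\theta$, and no other index.
  The sum $\sum_{i \in X} w^j(e_i)$ has mean at most $1 - 2\epsilon$ and variance at most $\xi d$.
  By Chebyshev's inequality, with probability at least $1/2$ all $k$ sums are below $1 - \epsilon$.

  At most $2kd / \epsilon$ vertices receive weight $\epsilon$ or more from the binary rows under some $w^j$.
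  As $m \to \infty$, with probability tending to $1$ the set $X$ is a vertex and is not one of these.
  So some vertex receives weight less than $1$ from every $w^j$, a contradiction.
\end{proof}

\section{Polynomial Time and Counting Logic}
\label{sec:counting}

We now prove Theorem~\ref{thm:counting}.
Our theory reads a query together with its data.
It tests whether the join of a list of tables is non-empty, provided that every column belongs to at least half of the tables.
By Proposition~\ref{prop:shearer}, such a join has only quadratically many partial results of each length.
Equality is what keeps evaluation polynomial on malformed inputs.

\subsection{The Theory}

The input signature has sorts $\sy{Col}$, $\sy{Tab}$, $\sy{Row}$ and $\sy{Val}$.
It has constants $c_0, c_\infty : \sy{Col}$ and $t_0, t_\infty : \sy{Tab}$, and a successor function $x \mapsto x^+$ on each of these two sorts.
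It also has functions $\sy{tab} : \sy{Row} \to \sy{Tab}$ and $\sy{val} : \sy{Row} \times \sy{Col} \to \sy{Val}$, and predicates $\sy{In}, \sy{Out} : \sy{Tab} \times \sy{Col}$.
An input is any finite relational structure over this signature.
Its function graphs need not be single-valued, since evaluation enforces the functionality axioms.

The theory adds a sort $\sy{List}$, with a constant $\sy{nil}$ and a function $\sy{cons} : \sy{List} \times \sy{Val} \to \sy{List}$.
Each premise below is understood to contain $s\dn$ for every term $s$ of an input sort that occurs in the conclusion.
Thus all sequents are epic, and none of them creates an element of an input sort.

The first group of sequents detects malformed inputs.
Here $x, y, z$ range over $\sy{Col}$ and, separately, over $\sy{Tab}$, and $l, l'$ are lists.
\begin{gather*}
  \top \implies x < x^+
  \qquad
  x < y \land y < z \implies x < z
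  \qquad
  x < x \implies \sy{Bad}
  \\
  \sy{In}(t, c) \land \sy{Out}(t, c) \implies \sy{Bad}
  \qquad
  t_0 \equiv t_\infty \implies \sy{Bad}
  \\
  \sy{Bad} \land l\dn \land l'\dn \implies l \equiv l'
\end{gather*}
The second group counts the tables that contain a column.
\begin{gather*}
  \top \implies \sy{Cnt}(c, t_0, t_0)
  \qquad
  \sy{Cnt}(c, t, s) \implies \sy{Cnt}(c, t^+, s)
  \\
  \sy{Cnt}(c, t, s) \land \sy{In}(t, c) \implies \sy{Cnt}(c, t^+, s^{++})
\end{gather*}
The third group builds partial results column by column.
\begin{gather*}
  \top \implies \sy{At}(\sy{nil}, c_0)
  \qquad
  \top \implies \sy{Fit}(\sy{nil}, r)
  \qquad
  l\dn \implies \sy{All}(l, v, t_0)
  \\
  \sy{At}(l, c) \land \sy{Fit}(l, r) \land \sy{In}(\sy{tab}(r), c) \implies \sy{Ext}(l, \sy{val}(r, c), r)
  \\
  \sy{At}(l, c) \land \sy{Fit}(l, r) \land \sy{Out}(\sy{tab}(r), c) \implies \sy{Ext}(l, v, r)
  \\
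  \sy{All}(l, v, \sy{tab}(r)) \land \sy{Ext}(l, v, r) \implies \sy{All}(l, v, \sy{tab}(r)^+)
  \\
  \sy{At}(l, c) \land \sy{Cnt}(c, t_\infty, t_\infty) \land \sy{All}(l, v, t_\infty) \implies \sy{At}(\sy{cons}(l, v), c^+)
  \\
  \sy{Ext}(l, v, r) \land \sy{cons}(l, v)\dn \implies \sy{Fit}(\sy{cons}(l, v), r)
  \\
  \sy{At}(l, c_\infty) \implies \Goal
\end{gather*}
Only three sequents can create elements: the two that mention $\sy{nil}$, and the one that concludes $\sy{At}(\sy{cons}(l, v), c^+)$.

\begin{proposition}
  \label{prop:polynomial}
  In Eqlog's order, evaluation of this theory takes polynomial time on every finite input.
\end{proposition}
\begin{proof}
  Let the input have $n$ elements.
  Each closure phase and each creating round takes time polynomial in the current number of elements.
  So it suffices to bound the number of rounds and the number of lists after each closure phase.
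  The first closure phase makes the input functions single-valued and settles $\sy{Bad}$.
  Afterwards the input sorts and relations do not change.

  If $\sy{Bad}$ holds, then at most one list remains after each closure phase.
  There are then only polynomially many instances of sequents, and each round before termination satisfies a further one.

  Suppose that $\sy{Bad}$ fails.
  Then the iterated successors $c_0, c_1, \dots$ and $t_0, t_1, \dots$ have no repetitions.
  Lists are merged only by functionality, so they are distinct sequences of values.
  A list of length $j$ is created by round $j + 1$ and can be $\sy{At}$ the column $c_j$ only.
  So lengths are at most $n$, and there are $O(n)$ rounds.

  If there is a non-empty list, then $t_\infty = t_m$ for a unique $m \geq 1$.
  In this case $\sy{Cnt}(c, t_\infty, t_\infty)$ holds exactly if $m$ is even and $\sy{In}(t_i, c)$ holds for at least $m / 2$ indices $i < m$.
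  Say that a row $r$ \emph{fits} a sequence $(v_0, \dots, v_{j - 1})$ if for each $s < j$ either $\sy{Out}(\sy{tab}(r), c_s)$ holds, or $\sy{In}(\sy{tab}(r), c_s)$ holds and $\sy{val}(r, c_s) = v_s$.
  By induction on $j$, the predicate $\sy{Fit}$ expresses this relation, and a sequence of length $j \geq 1$ becomes a list exactly if
  \begin{itemize}
    \item
      $c_j$ is defined and $\sy{Cnt}(c_s, t_\infty, t_\infty)$ holds for all $s < j$, and
    \item
      each of the tables $t_0, \dots, t_{m - 1}$ has a row that fits it.
  \end{itemize}
  Let $E_i = \{ s < j \mid \sy{In}(t_i, c_s) \}$.
  Since $\sy{In}$ and $\sy{Out}$ are disjoint, the lists of length $j$ have at most $n$ restrictions to $E_i$.
  Proposition~\ref{prop:shearer}, with all weights $2 / m$, shows that there are at most $n^2$ of them.
  So there are at most $n^3 + 1$ lists in total.
\end{proof}

\subsection{Undefinability}

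We place the parity construction of \citet{cfi} in a hypergraph of the kind used by \citet{grohe-marx}, which has a small fractional cover but no small integral cover.
The wide tables play the role that padding plays for choiceless polynomial time in \citet{bgs-unordered}.

In a round of the \emph{bijective $k$-pebble game} on two structures, Spoiler picks up one of $k$ pairs of pebbles.
Duplicator then chooses a bijection $f$ between the structures, and Spoiler places the pair on some element $x$ and on $f(x)$.
If Duplicator can ensure forever that the pebbled pairs form a partial isomorphism, then the structures satisfy the same sentences of $C^k_{\infty\omega}$ \citep{hella}.

\begin{proof}[Proof of Theorem~\ref{thm:counting}]
  By Proposition~\ref{prop:polynomial}, it remains to find, for each $k \geq 1$, an accepted and a rejected input on which Duplicator wins.
  Let $m = 2k$ and $I = \{0, \dots, m - 1\}$.
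  Let $C$ be the set of pairs $c = (\{i, j\}, X)$ with $i \neq j$, $\{i, j\} \subseteq X \subseteq I$ and $|X| \geq k$.
  We call $i$ and $j$ the \emph{ends} of $c$ and write $X_c = X$.
  For $z \in \mathbb{F}_2^C$, let $(\partial z)_i$ be the sum of the $z(c)$ over all $c$ with end $i$.

  For $b \in \mathbb{F}_2^I$, define an input $D_b$ as follows.
  Its columns are the elements of $C$ in a fixed order, followed by $c_\infty$.
  Its tables are $t_0, \dots, t_m = t_\infty$.
  For $c \in C$ and $i \in I$, we let $\sy{In}(t_i, c)$ hold if $i \in X_c$, and $\sy{Out}(t_i, c)$ otherwise.
  The values are the elements of $C \times \mathbb{F}_2$.
  The rows of table $t_i$ are the maps $r : \{ c \mid i \in X_c \} \to \mathbb{F}_2$ whose sum over the columns with end $i$ is $b_i$, and $\sy{val}(r, c) = (c, r(c))$.

  By the description of lists in the preceding proof, $D_b$ is accepted if and only if $b = \partial z$ for some $z$.
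  Write $\mathbf{1}_i$ and $\mathbf{1}_c$ for unit vectors.
  The coordinates of $\partial z$ always sum to zero, so $D_0$ is accepted and $D_{\mathbf{1}_0}$ is rejected.

  A vector $z$ acts on rows and values by addition, and it fixes columns and tables.
  This gives an isomorphism $D_0 \to D_{\partial z}$, written $x \mapsto x + z$.
  In the game on $D_0$ and $D_{\mathbf{1}_0}$, Duplicator maintains a pair $(z, i)$ such that
  \begin{itemize}
    \item
      $\partial z = \mathbf{1}_0 + \mathbf{1}_i$,
    \item
      every pebbled pair has the form $(x, x + z)$, and
    \item
      no row of table $t_i$ is pebbled.
  \end{itemize}
  She starts with $(0, 0)$.
  The inputs $D_{\partial z}$ and $D_{\mathbf{1}_0}$ differ only in the rows of $t_i$, so the invariant guarantees a partial isomorphism.

  After Spoiler picks up a pair, at most $k - 1$ pairs remain.
  Let $X \subseteq I$ be the set of indices of tables without a pebbled row.
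  Then $i \in X$ and $|X| \geq k + 1$.
  There are at least $k$ columns $(\{i, j\}, X)$ with $j \in X \setminus \{i\}$, so one of them, say $c$, has no pebbled value.
  Put $z' = z + \mathbf{1}_c$.
  Then $\partial z' = \mathbf{1}_0 + \mathbf{1}_j$, and $z$ and $z'$ act in the same way on all pebbled elements.

  Duplicator plays $x \mapsto x + z'$ on the rows of $t_i$, and $x \mapsto x + z$ on all other elements.
  This is a bijection $D_0 \to D_{\mathbf{1}_0}$.
  If Spoiler pebbles a row of $t_i$, she continues with $(z', j)$, and otherwise with $(z, i)$.
  In both cases the invariant is preserved.
\end{proof}

\end{document}
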